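\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Nreg}{N_{\mathrm{reg}}}
\newcommand{\Nrec}{N_{\mathrm{rec}}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Square-Root and Cube-Root Exponents for the Size of Linear Representations of the Kalman Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
HyperController predicts the reward of a hyperparameter from the last $s$ rewards and stores one linear model for each sequence of past actions, so its memory is exponential in $s$. We determine how far this can be reduced. The setting is a stable, stationary Linear Gaussian Dynamical System with $k$ configurations, whose signal variances are at most the unit noise variance. A representation must come within a fixed root mean square distance $\varepsilon<1$ of the Kalman predictor, for every system and every action sequence fixed in advance. For regression on features that are linear in the rewards and independent of the system, $k^{\Theta(\sqrt s)}$ features are necessary and sufficient when $k\ge s^2$. For linear recurrences with a linear readout, designed for a known system, the optimal order is $\exp(s^{1/3+o(1)})$ when $s\le k\le s^{\mathcal O(1)}$. We also find the exact trade-off for these recurrences when the variance bound is replaced by a bound $\kappa$ on the covariance matrix of the observed rewards. As $k\to\infty$ with $s\ge k$, the optimal worst-case distance at order $k^p$, for non-integer $p>0$, tends to $(\sqrt\kappa-1)\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{\lfloor p\rfloor}$. All results concern prediction rather than regret.
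\end{abstract}

\section{Introduction}

Tuning hyperparameters while a network trains is a sequential decision problem with a drifting objective. One approach models the objective as a time-varying Gaussian process \cite{bogunovic,pb2}. Gornet, Kantaros, and Sinopoli \cite{source} instead place each of $h$ hyperparameters on a grid of $d$ values and model the $k=d^h$ objective values as an unknown Linear Gaussian Dynamical System (LGDS). The Kalman filter predicts such a system optimally, but its gains depend nonlinearly on all past actions. Their algorithm, HyperController, rests on two substitutes taken from \cite{restless}. The first is a modified Kalman filter whose gain depends only on the current action. The second is a table, learned by least squares, that holds one linear model for each sequence of $s+1$ actions. A table over all configurations has $k^{s+1}$ models. HyperController reduces this by treating each hyperparameter separately, and the remaining exponential growth leads its authors to recommend $s\le3$.

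The same growth appears in estimation for jump systems, where Smith and Seiler \cite{smith} and Costa and de Saporta \cite{costa} trade the number of precomputed gains against accuracy. Trella et al.\ \cite{trella} need only $\mathcal O(sk)$ features per action, but in their model the Kalman gain does not depend on the action. For systems without switching, limits on fixed features are proved in \cite{slip,ranmilo}. In sequence modeling, Siems et al.\ \cite{siems} give evidence that linear recurrences have difficulty tracking beliefs, and Shaj et al.\ \cite{shaj} use nonlinear updates to implement Kalman filters. Jenkinson Alvarez \cite{alvarez} shows that a continuous summary supporting exact ridge regression needs dimension quadratic in the number of covariates. To our knowledge, these works leave open whether the table can be compressed, and they give no superpolynomial lower bound for approximating the Kalman predictor under switching.

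This paper shows that the exponent $s$ can be improved, and by how much. The contributions are the following.
\begin{itemize}
\item We consider regression on system-independent features that are linear in the rewards. For bounded signal variance, fixed accuracy, and $k\ge s^2$, the optimal number of features is $k^{\Theta(\sqrt s)}$. For a fixed window and small enough error, the table is optimal up to a factor that depends only on $s$.
\item We consider linear recurrences with a linear readout, designed for a known system. This class contains the modified Kalman filter. For bounded signal variance, fixed accuracy, and $s\le k\le s^{\mathcal O(1)}$, the optimal order is $\exp(s^{1/3+o(1)})$.
\item For the same recurrences, on action sequences whose reward covariance is bounded, we compute the limiting worst-case error at order $k^p$ for every non-integer $p>0$, as $k\to\infty$ with $s\ge k$.
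\end{itemize}
The bounds are worst case over systems and over action sequences fixed in advance.

The proofs draw on several known ideas. The $\sqrt s$ lower bound is a reduction to Sherstov's pattern matrix theorem \cite{sherstov}, and approximate rank was used earlier to limit linear regression in \cite{klivans}. The lower bounds for recurrences combine pointer chasing \cite{nw} with an extremal tridiagonal matrix, in the spirit of lower bounds for Krylov methods \cite{nemirovsky}. The upper bounds use Chebyshev and Bernstein--Szeg\H{o} polynomials \cite{szego}, merge-and-reduce \cite{bentley}, and preconditioning by a subset of the observations, as in row sampling \cite{cmp}. A cube root arises from a similar balance in the analysis of conjugate gradients by Spielman and Woo \cite{spielman}.

Section \ref{sec:problem} defines the two classes of representations. Sections \ref{sec:reg} and \ref{sec:rec} state and discuss the results for each class, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

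\smallskip
\noindent\textbf{Notation:} We write $[i]=\{1,\dots,i\}$, $\be_a$ for a coordinate vector, $|v|$ for the Euclidean norm, and $\|M\|_{\mathrm{op}}$ for the operator norm. For a random variable $Y$, $\|Y\|=(\E Y^2)^{1/2}$. Logarithms are natural.

\section{Problem Formulation}\label{sec:problem}

We use the LGDS of \cite{source}, in units where the measurement noise has variance one:
\begin{equation}\label{eq:lgds}
z_{t+1}=\Gamma z_t+\xi_t,\qquad X_t=z_t[a_t]+\eta_t .
\end{equation}
Here $z_t\in\R^k$, $a_t\in[k]$ is the configuration played in round $t$, $\xi_t\sim\mathcal N(0,Q)$, and $\eta_t\sim\mathcal N(0,1)$. The initial state and all noises are independent.

\begin{assumption}\label{as:stable}
The matrix $\Gamma$ is Schur, the pair $(\Gamma,Q^{1/2})$ is controllable, and $z_1\sim\mathcal N(0,Z)$, where $Z=\Gamma Z\Gamma^\top+Q$.
\end{assumption}

\begin{assumption}\label{as:var}
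Every configuration $a\in[k]$ has $Z[a,a]\le1$.
\end{assumption}

A \textit{schedule} is a deterministic sequence $\ba=(a_1,\dots,a_{s+1})$. For a given schedule, let $\Xi=(X_1,\dots,X_s)^\top$, $\Sigma=\E[\Xi\Xi^\top]$, and $c=\E[\Xi X_{s+1}]$. The Kalman predictor on the window is
\begin{equation}
K\triangleq\E[X_{s+1}\mid\Xi]=c^\top\Sigma^{-1}\Xi .
\end{equation}
The \textit{gap} of a predictor $\hat X$, which is a function of $\ba$ and $\Xi$, is $\|\hat X-K\|$. Its square is the amount by which the mean square error of $\hat X$ exceeds that of $K$. Assumption \ref{as:var} gives $\|K\|\le1$, so always predicting zero has gap at most $1$.

A \textit{regression representation} of size $N$ consists of maps $\varphi_1,\dots,\varphi_N:[k]^{s+1}\to\R^s$ that do not depend on the system. Its predictors are
\begin{equation}\label{eq:reg}
\hat X=G(\ba)^\top\Xi,\qquad G\in\operatorname{span}\{\varphi_1,\dots,\varphi_N\}.
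\end{equation}
It is \textit{$\varepsilon$-accurate} if every system satisfying Assumptions \ref{as:stable} and \ref{as:var} has a $G$ with gap at most $\varepsilon$ on every schedule. Let $\Nreg(k,s,\varepsilon)$ be the least size of an $\varepsilon$-accurate representation. The table of \cite{restless} shows that $\Nreg(k,s,0)\le sk^{s+1}$.

A \textit{recurrent representation} of order $N$ starts from a fixed $q_1\in\R^N$ and computes
\begin{equation}\label{eq:rec}
q_{t+1}=F_t(a_t,X_t)\,q_t\quad(t\in[s]),\qquad \hat X=H(a_{s+1})^\top q_{s+1}.
\end{equation}
The matrices $F_t$ are arbitrary measurable functions of the current action and reward. They, $H$, and $q_1$ may all depend on the system. Let $\Nrec(k,s,\varepsilon)$ be the least $N$ such that every system satisfying Assumptions \ref{as:stable} and \ref{as:var} has a representation of order $N$ with gap at most $\varepsilon$ on every schedule. Affine updates need one extra constant coordinate, so the modified Kalman filter of \cite{source} has order $k+1$. The table has order at most $(s+1)k^s$.

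\section{Representations Learned by Regression}\label{sec:reg}

The first theorem determines how far the table can be compressed. It is proved in Appendix \ref{app:reg}.

\begin{theorem}\label{thm:reg}
Let $\varepsilon\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item For all $k$ and $s$, $\Nreg(k,s,\varepsilon)\le k(sk)^m$, where $m=\lceil\frac12\sqrt{s+1}\log(2/\varepsilon)\rceil$.
\item There are $c_0>0$ and $s_0$, depending only on $\varepsilon$, such that $\Nreg(k,s,\varepsilon)\ge k^{c_0\sqrt s}$ whenever $s\ge s_0$ and $k\ge s^2$.
\item Let $\tau=2^{-s-1}/(s(s+1))$. If $k\ge s+1$ and $\varepsilon\le\tau/2$, then $\Nreg(k,s,\varepsilon)\ge(\tau/4)^2\lfloor k/(s+1)\rfloor^{s+1}$.
\end{enumerate}
\end{theorem}

The representation in (a) is a sum of small tables, each of which looks at no more than $m$ of the $s$ past actions. By (b), no other choice of features improves on the exponent $\sqrt s$, even if the goal is only a gap of $0.99$. Part (c) covers short windows. For example, with $s\le3$ and a small fixed error, order $k^{s+1}$ coefficients are needed.

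The hard systems have $\Gamma=\rho I$, so they already lie in the autoregressive model of \cite{bogunovic}. In (b), one observation mixes the quantity to be predicted with a much larger nuisance. That observation is useful when some other round in the window measures the nuisance, and almost useless otherwise. Its weight must therefore compute an OR over the window.

HyperController keeps $h$ separate tables, with $hsd^{s+1}$ coefficients in total. Suppose that $s$ is large and $d^h\ge s^2$. Theorem \ref{thm:reg} says that this budget suffices for predicting all configurations jointly if $h$ is below a small multiple of $\sqrt s$. If $h$ is above a large multiple of $\sqrt s$, no regression representation within the budget is $\varepsilon$-accurate.

\section{Representations with Precomputed Gains}\label{sec:rec}

A recurrence designed for a known system can be much smaller, but its order is still superpolynomial in the window. The next theorem is proved in Appendix \ref{app:rec}.

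\begin{theorem}\label{thm:rec}
For every $\varepsilon\in(0,1)$ there are $C$ and $s_0$ such that, whenever $k\ge s\ge s_0$,
\begin{equation}
2^{(1-\varepsilon)s^{1/3}/20}\le\Nrec(k,s,\varepsilon)\le k^{Cs^{1/3}\log^{5/2}s}.
\end{equation}
In particular, $\log\Nrec(k,s,\varepsilon)=s^{1/3+o(1)}$ when $s\le k\le s^{\mathcal O(1)}$.
\end{theorem}

Taking $k=s$ shows what the modified Kalman filter can lose. For every $\varepsilon<1$ and all large $k$, there is a system on which every choice of its gains has gap above $\varepsilon$ on some schedule. Enlarging its state to any polynomial in $k$ does not help.

The hard system hides a chain of $m$ correlated observations that alternates between the early and late parts of the window. A linear recurrence needs order exponential in $m$ to follow the chain. The signal survives only if each observation is repeated about $m^2$ times, which gives $s\approx m^3$. In the other direction, remembering about $s^{1/3}$ selected actions yields a preconditioner with condition number about $s^{2/3}$. A polynomial of degree about $s^{1/3}$ then suffices.

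\subsection{Memory Versus Accuracy}

For a fixed condition number, the limiting trade-off can be computed exactly. Fix $\kappa>1$ and define
\begin{equation}\label{eq:theta}
\theta\triangleq\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\varepsilon_m\triangleq(\sqrt\kappa-1)\,\theta^m=\sqrt{\kappa-1}\;\theta^{m+1/2}.
\end{equation}
A schedule is \textit{$\kappa$-conditioned} for a system if $\Cov(X_1,\dots,X_{s+1})\preceq\kappa I$. This condition on the schedule takes the place of Assumption \ref{as:var}. Let
\begin{equation*}
\mathcal E_\kappa(k,s,N)\triangleq\sup_{(\Gamma,Q)}\ \inf_{\hat X}\ \max_{\ba}\ \|\hat X-K\| .
\end{equation*}
The supremum is over systems satisfying Assumption \ref{as:stable}, and the infimum is over recurrent representations of order $N$. The maximum is over $\kappa$-conditioned schedules, and is zero if there are none.

\begin{theorem}\label{thm:exact}
Let $\kappa>1$ and let $m\ge0$ be an integer.
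\begin{enumerate}[label=(\alph*)]
\item If $N\ge2(k+1)^m$, then $\mathcal E_\kappa(k,s,N)\le\varepsilon_m$. The matrices $F_t$ can be taken independent of $t$ and $s$, and affine in $X_t$.
\item If $s\ge k\ge3m+6$, then
\begin{equation*}
\mathcal E_\kappa(k,s,N)\ge\varepsilon_m-2\kappa^{3/4}\sqrt{\frac{N}{\lfloor k/(3m+6)\rfloor^{m+1}}}.
\end{equation*}
\end{enumerate}
Hence, for every non-integer $p>0$, $\mathcal E_\kappa(k,s,\lfloor k^p\rfloor)\to\varepsilon_{\lfloor p\rfloor}$ as $k\to\infty$, uniformly in $s\ge k$.
\end{theorem}

The proof is in Appendix \ref{app:exact}. Multiplying the order by $k$ multiplies the limiting gap by exactly $\theta$, which is the classical convergence factor of conjugate gradients. Between consecutive powers of $k$, extra memory gives no improvement in the limit.

The Kalman filter itself stores only $\mathcal O(k^2)$ numbers. These bounds therefore measure the cost of requiring the update and the readout to be linear in the state.

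\section{Conclusion}\label{sec:conclusion}

With bounded signal variance and $s^2\le k\le s^{\mathcal O(1)}$, the exponent $s$ in the size of a window table can be lowered to $\sqrt s$ for regression on reward-linear features. For linear recurrences designed for a known system, it can be lowered to $s^{1/3}$ up to logarithms. Neither exponent can be lowered further.

These statements are about size only. The compressed representations do not keep HyperController's $\mathcal O(s^3)$ update. The lower bounds do not imply regret bounds, because a controller may avoid the hard schedules. Whether the same exponents govern the schedules produced by good controllers remains open.

\appendix

\subsection{Preliminary Lemmas}

Whenever $\kappa>1$ is given, $\theta$ and $\varepsilon_m$ are as in \eqref{eq:theta} and $b\triangleq(\kappa-1)/4$. Direct calculation gives
\begin{equation}\label{eq:ident}
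b(\theta^{-1}+\theta)=1+2b,\qquad b(\theta^{-1}-\theta)=\sqrt\kappa,\qquad\varepsilon_m^2=4b\,\theta^{2m+1}.
\end{equation}

\begin{lemma}\label{lem:poly}
For each integer $m\ge0$ there are polynomials $R_1,R_2$ of degree at most $m$, with $R_1(0)=R_2(0)=1$, such that for all $\lambda\in[1,\kappa]$,
\begin{equation*}
|R_1(\lambda)|\le2e^{-2m/\sqrt\kappa},\qquad(\lambda-1)(\kappa-\lambda)R_2(\lambda)^2\le\varepsilon_m^2\lambda .
\end{equation*}
\end{lemma}

\begin{proof}
Substitute $\lambda=b(\theta^{-1}+\theta-2x)$. Then $[1,\kappa]$ corresponds to $x\in[-1,1]$, and $\lambda=0$ corresponds to $x_0=(\theta^{-1}+\theta)/2$. Let $T_m,U_m$ be the Chebyshev polynomials of the first and second kind, with $U_{-1}=0$.

Take $R_1=T_m(x)/T_m(x_0)$. The bound follows from $T_m(x_0)\ge\theta^{-m}/2$ and $\theta\le e^{-2/\sqrt\kappa}$.

Take $R_2=\theta^m(U_m(x)-\theta U_{m-1}(x))$. The formula $U_m(x_0)=(\theta^{-m-1}-\theta^{m+1})/(\theta^{-1}-\theta)$ gives $R_2(0)=1$. For $x=\cos\psi$,
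\begin{equation*}
(\lambda-1)(\kappa-\lambda)=4b^2\sin^2\psi,\qquad
R_2\sin\psi=\theta^m\operatorname{Im}\big[e^{\mathrm im\psi}(e^{\mathrm i\psi}-\theta)\big],\qquad
|e^{\mathrm i\psi}-\theta|^2=\theta\lambda/b .
\end{equation*}
Thus $(\lambda-1)(\kappa-\lambda)R_2^2\le4b\theta^{2m+1}\lambda$.
\end{proof}

Write either polynomial as $R(\lambda)=1-\lambda P(\lambda)$, where $\deg P\le m-1$. The predictor $\hat X=c^\top P(\Sigma)\Xi$ satisfies $K-\hat X=c^\top\Sigma^{-1}R(\Sigma)\Xi$, so
\begin{equation}\label{eq:polygap}
\|\hat X-K\|=|R(\Sigma)\Sigma^{-1/2}c| .
\end{equation}
It is a fixed linear combination, over $j\in[m]$, of the sums
\begin{equation}\label{eq:walk}
c^\top\Sigma^{j-1}\Xi=\sum_{t_1,\dots,t_j\in[s]}c[t_1]\,\Sigma[t_1,t_2]\cdots\Sigma[t_{j-1},t_j]\,X_{t_j}.
\end{equation}

The next lemma is the standard trace norm argument; compare \cite[Section 2.1]{sherstov}.

\begin{lemma}\label{lem:rank}
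Let $U,U'$ be independent random elements. Let $g=D^{-1/2}\sum_{l=1}^D\chi_l(U)\chi'_l(U')$, where each of the families $(\chi_l(U))_l$ and $(\chi'_l(U'))_l$ is orthonormal. If $f=\sum_{i=1}^Nf_i(U)f'_i(U')$ is square integrable, then $|\E[fg]|\le\sqrt{N/D}\,\|f\|$.
\end{lemma}

\begin{proof}
Regard $f$ and $g$ as kernels of operators between the $L^2$ spaces of $U$ and $U'$. The first has rank at most $N$ and Hilbert--Schmidt norm $\|f\|$, so its trace norm is at most $\sqrt N\|f\|$. The second has operator norm $D^{-1/2}$. Their trace pairing is $\E[fg]$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:reg}}\label{app:reg}

We first show that the lower bounds may use a state that does not move.

\begin{lemma}\label{lem:static}
Fix an $\varepsilon$-accurate regression representation with $\varepsilon<1$. Let $z\in\R^k$ be a centered Gaussian vector whose coordinates have variance at most one, and let $z_t=z$ for all $t$. Then some $G$ in \eqref{eq:reg} satisfies, on every schedule,
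\begin{equation*}
|G(\ba)-\Sigma^{-1}c|\le\|\hat X-K\|\le\varepsilon,\qquad|G(\ba)|\le\|\hat X\|\le2 .
\end{equation*}
\end{lemma}

\begin{proof}
For $\rho\in(0,1)$, take $\Gamma=\rho I$, $Z=\rho\Cov(z)+(1-\rho)I$, and $Q=(1-\rho^2)Z$. This system satisfies both assumptions, so it has a map $G_\rho$ with gap at most $\varepsilon$. The other inequalities hold for $G_\rho$ because $\Sigma\succeq I$ and $\|K\|\le1$. The maps $G_\rho$ are thus bounded in a finite-dimensional space, and they converge along a sequence $\rho\to1$. All quantities in the statement are continuous in $(G,\Sigma,c)$.
\end{proof}

We use two published results. For $f:\{0,1\}^j\to\{-1,1\}$, let $\deg_\delta f$ be the least degree of a real polynomial that is within $\delta$ of $f$ at every point.
\begin{itemize}
\item \cite[Theorem 1.4]{sherstov}. Let $\ell\ge2$ be an integer and $0\le\delta\le\delta'<1$. The \textit{pattern matrix} of $f$ has rows $x\in\{0,1\}^{[j]\times[\ell]}$, columns $(\mathbf l,y)\in[\ell]^j\times\{0,1\}^j$, and entries $f(x_{1,l_1}\oplus y_1,\dots,x_{j,l_j}\oplus y_j)$. Every real matrix within $\delta$ of it entrywise has rank at least $\big(\frac{\delta'-\delta}{1+\delta}\big)^2\ell^{\deg_{\delta'}f}$.
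\item \cite{ns}. For each fixed $\delta'\in(0,1)$, the $\pm1$-valued OR function on $j$ bits has $\deg_{\delta'}=\Omega(\sqrt j)$. The choice of $\delta'$ affects only the constant \cite[Section 2.2]{sherstov}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
\textbf{Part (a).} The matrix $\Sigma-I$ is positive semidefinite with trace at most $s$, so the spectrum of $\Sigma$ lies in $[1,s+1]$. Use $R_1$ with $\kappa=s+1$. Since $|\Sigma^{-1/2}c|=\|K\|\le1$, the gap \eqref{eq:polygap} is at most $\varepsilon$.

For fixed $t_1,\dots,t_j$, the coefficient of $X_{t_j}$ in \eqref{eq:walk} depends on the schedule only through $a_{s+1},a_{t_1},\dots,a_{t_j}$. The weights of $\hat X$ therefore lie in the span of the $k(sk)^m$ maps
\begin{equation*}
\ba\mapsto\mathbf 1\{a_{s+1}=a'_0,\ a_{t_1}=a'_1,\dots,a_{t_m}=a'_m\}\,\be_{t_m},\qquad t_i\in[s],\ a'_i\in[k].
\end{equation*}
Terms with $j<m$ are covered by repeating the last index.

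\textbf{Part (b).} Set
\begin{equation*}
\gamma=1-\varepsilon,\quad\alpha=\gamma/8,\quad\beta=\sqrt{1-\alpha^2},\quad r=\lceil4/(\gamma\alpha^2)\rceil,\quad j=\lfloor s/r\rfloor-1,\quad\ell=\lfloor k/s\rfloor .
\end{equation*}
Let $u_1,u_2$ be independent standard normal variables. For each $x\in\{0,1\}^{[j]\times[\ell]}$, define a static state by
\begin{equation*}
z[\mathsf{target}]=u_1,\qquad z[\mathsf{mix}]=\alpha u_1+\beta u_2,\qquad z[(i,l,y)]=(x_{i,l}\oplus y)\,u_2,
\end{equation*}
where $i\in[j]$, $l\in[\ell]$, and $y\in\{0,1\}$. For large $s$ this uses $2j\ell+2<k$ coordinates. The others are zero. Let $G^x$ be the map given by Lemma \ref{lem:static}.

The schedule $\ba(\mathbf l,y)$ plays $\mathsf{mix}$ for $r$ rounds, and then $(i,l_i,y_i)$ for $r$ rounds for each $i\in[j]$. It plays a zero coordinate in the remaining rounds up to $s$, and $\mathsf{target}$ in round $s+1$. Define
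\begin{equation*}
M[x,(\mathbf l,y)]\triangleq\alpha\sum_{t=1}^rG^x(\ba(\mathbf l,y))[t]=\E[\hat Xu_1].
\end{equation*}
If the representation has size $N$, then $M$ has rank at most $N$. Its entries lie in $[-2,2]$. There are two cases for an entry.

Suppose that $x_{i,l_i}\oplus y_i=0$ for all $i$. Then only the first $r$ rewards carry signal, so $M/\alpha=\E[\hat X(\alpha u_1+\beta u_2)]$. Hence $|M|\le2\alpha=\gamma/4$.

Suppose that $x_{i,l_i}\oplus y_i=1$ for some $i$. Let $\bar X_0$ and $\bar X_i$ be the average rewards of $\mathsf{mix}$ and $(i,l_i,y_i)$. Then $(\bar X_0-\beta\bar X_i)/\alpha$ estimates $u_1$ with mean square error $(1+\beta^2)/(r\alpha^2)\le\gamma/2$. Since $K=\E[u_1\mid\Xi]$, we get $\E[Ku_1]=1-\|u_1-K\|^2\ge1-\gamma/2$. Hence $M\ge1-\gamma/2-\varepsilon=\gamma/2$.

The matrix with entries $(M-3\gamma/8)/2$ has rank at most $N+1$. By the two cases, it is within $1-\gamma/16$ of the pattern matrix of OR, with true coded as $1$. The cited results with $\delta'=1-\gamma/32$ give
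\begin{equation*}
N+1\ge(\gamma/64)^2\,\ell^{\,c_1\sqrt j},
\end{equation*}
where $c_1>0$ depends only on $\varepsilon$. For large $s$ we have $j\ge s/(2r)$ and $\ell\ge\sqrt k/2$, which proves (b).

\textbf{Part (c).} Let $\ell=\lfloor k/(s+1)\rfloor$ and let $u$ be standard normal. For $x\in\{0,1\}^{[s+1]\times[\ell]}$, take the static state $z[(t,l)]=x_{t,l}u$, with all other coordinates zero. For $\mathbf l\in[\ell]^{s+1}$, play $(t,l_t)$ in round $t$ and write $y_t=x_{t,l_t}$. The weight of $X_1$ in $K$ is
\begin{equation*}
w=\frac{y_1y_{s+1}}{1+y_1+\dots+y_s}.
\end{equation*}
Let $f(x,\mathbf l)$ be the weight of $X_1$ given by Lemma \ref{lem:static}. As a matrix, $f$ has rank at most $N$. Also $|f|\le2$ and $|f-w|\le\varepsilon$.

Draw $x$ and $\mathbf l$ independently and uniformly, and let $g=\prod_{t=1}^{s+1}(-1)^{y_t}$. Distinct values of $\mathbf l$ give orthonormal characters of $x$. Thus Lemma \ref{lem:rank} applies with $D=\ell^{s+1}$, the second family being the normalized indicators of the values of $\mathbf l$. Finally,
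\begin{equation*}
\E[wg]=2^{-s-1}\sum_{i=0}^{s-1}\binom{s-1}{i}\frac{(-1)^i}{i+2}=2^{-s-1}\int_0^1v(1-v)^{s-1}\,dv=\tau .
\end{equation*}
Therefore $\tau/2\le\E[fg]\le2\sqrt{N/\ell^{s+1}}$.
\end{proof}

\subsection{A Hard System for Recurrent Representations}

Fix $\kappa>1$ and an integer $m\ge0$. Let $B$ have rows $0,\dots,m+1$ and columns $1,\dots,m+1$. Its only nonzero entries are
\begin{equation*}
B[i,j]=\sqrt{p_{i,j}/d_i},\qquad j\in\{i,i+1\}\cap[m+1].
\end{equation*}
Here $d_0=d_{m+1}=1$ and $d_i=2$ otherwise. Also $p_{0,1}=(1+\theta)/2$, $p_{1,1}=(1-\theta)/2$, and $p_{i,j}=1/2$ for $j\ge2$. Write $\alpha_i=B[i,i]$ and $\beta_i=B[i,i+1]$, with $\alpha_0=\beta_{m+1}=0$. Let $J=I+(\kappa-1)BB^\top$, and let $J_1$ be $J$ without row and column $0$.

\begin{lemma}\label{lem:chain}
We have $\|B\|_{\mathrm{op}}\le1$. The vector $y=J_1^{-1}\be_{m+1}$ satisfies $y_{m+1}=\kappa^{-1/2}$ and $J[0,1]\,y_1=(-1)^m\kappa^{-1/4}\varepsilon_m$.
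\end{lemma}

\begin{proof}
Row $i$ has $d_i$ nonzero entries, so Cauchy--Schwarz gives $(Bx)_i^2\le\sum_jp_{i,j}x_j^2$, with the sum over those entries. The two weights in each column add to one. Summing over $i$ gives $|Bx|\le|x|$.

We now use \eqref{eq:ident}. If $m=0$, then $J_1=1+2b(1-\theta)=\sqrt\kappa$ and $J[0,1]^2=4b^2(1-\theta^2)=4b\theta\sqrt\kappa$, which gives the claims.

If $m\ge1$, then $J_1$ is tridiagonal. Its first diagonal entry is $b/\theta$ and the others are $b(\theta^{-1}+\theta)$. Its last off-diagonal entry is $\sqrt2\,b$ and the others are $b$. Substitution shows that $J_1y=\be_{m+1}$ is solved by
\begin{equation*}
y_i=\sqrt{2/\kappa}\,(-\theta)^{m+1-i}\quad(i\le m),\qquad y_{m+1}=\kappa^{-1/2}.
\end{equation*}
Since $J[0,1]>0$ and $J[0,1]^2=2b^2(1-\theta^2)=2b\theta\sqrt\kappa$, the last claim follows.
\end{proof}

\begin{lemma}\label{lem:hard}
Let $n,r,N\ge1$ be integers, $\delta>0$, and $\nu=\sqrt{(\kappa-1)/r}$. Suppose that $k\ge(3m+6)n$ and $s\ge(m+1)nr$. There is a system satisfying Assumption \ref{as:stable}, with $Z[a,a]\le\max\{1,\nu^2\}$ for all $a$, on which every recurrent representation of order $N$ has gap at least
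\begin{equation}\label{eq:hard}
\nu\Big(\theta^{m+1/2}-2\kappa^{1/4}\sqrt{N/n^{m+1}}\Big)-\delta
\end{equation}
on some $\kappa$-conditioned schedule.
\end{lemma}

\begin{proof}
\textbf{The system.} Let $\rho\in(0,1)$. For $i\in[m+1]$ and $x\in\mathbb Z_n$, let $(u_t^i[x])_t$ be independent stationary Gaussian first-order autoregressions with mean zero and covariance $\rho^{|t-t'|}$. The state has three kinds of coordinates:
\begin{align*}
\text{register }(i,x):&\quad u_t^i[t+x],&&i\in[m+1],\ x\in\mathbb Z_n,\\
\text{probe }(i,x,\sigma):&\quad\nu\sqrt\rho\,\big(\alpha_iu_t^i[t]+\sigma\beta_iu_t^{i+1}[t+x]\big)+\nu\sqrt{1-\rho}\;\omega,&&0\le i\le m+1,\ x\in\mathbb Z_n,\ \sigma=\pm1,\\
\text{idle}:&\quad\nu\sqrt{1-\rho}\;\omega.&&
\end{align*}
Each $\omega$ is a fresh standard normal variable for each coordinate and round, and terms with a zero coefficient are omitted. There are $(3m+5)n<k$ registers and probes. The remaining coordinates are idle.

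The register vector evolves by $\rho$ times a fixed permutation matrix, plus nondegenerate noise. Every other coordinate is a fixed linear function of the current registers, plus its own noise. This is therefore a stationary system \eqref{eq:lgds} with $Q\succ0$, and the eigenvalues of $\Gamma$ have modulus $\rho$ or $0$. The variance bound follows from $\alpha_i^2+\beta_i^2\le1$.

\textbf{The schedule.} Draw uniformly random signed $n\times n$ permutation matrices $O_1,\dots,O_m$ and a uniformly random signed coordinate vector $v_1\in\R^n$. They are independent of each other and of the system. Put $v_{i+1}=O_i^\top v_i$.

Divide the first $(m+1)nr$ rounds into $m+1$ blocks of length $nr$. Label the blocks by $[m+1]$, placing all odd labels before all even labels. The \textit{cut} is the end of the last odd block.
\begin{itemize}
\item In round $t$ of block $i\le m$, play the probe $(i,x,\sigma)$ for which row $t\bmod n$ of $O_i$ equals $\sigma\be_{t+x}^\top$.
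\item In block $m+1$, play the probe $(m+1,0,1)$.
\item In the remaining rounds up to $s$, play an idle coordinate.
\item In round $s+1$, play the probe $(0,x,\sigma)$ for which $v_1=\sigma\be_{s+1+x}$.
\end{itemize}
Let $Y_i[l]$ be $r^{-1/2}$ times the sum of the rewards in block $i$ at rounds $t\equiv l\pmod n$. Define $\bar\eta_i[l]$ in the same way from the measurement noises. Let $v\in\R^s$ be the unit vector for which $v^\top\Xi=v_{m+1}^\top Y_{m+1}$.

\textbf{Computing the Kalman weights.} Fix a schedule, and first set $\rho=1$. The vectors $u^i$ are then constant in time, and
\begin{equation*}
Y_i=\sqrt{\kappa-1}\,(\alpha_iu^i+\beta_iO_iu^{i+1})+\bar\eta_i,\qquad X_{s+1}=\nu\beta_0v_1^\top u^1+\eta_{s+1}.
\end{equation*}
An orthogonal change of coordinates splits $\Xi$ into three groups: the variables $v_i^\top Y_i$ for $i\in[m+1]$, the components of each $Y_i$ orthogonal to $v_i$, and pure noise. If $x\perp v_i$, then $O_i^\top x\perp v_{i+1}$. Hence the last two groups are independent of the first group and $X_{s+1}$.

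The first group has covariance $J_1$, and its covariance with $X_{s+1}$ is $r^{-1/2}J[0,1]\be_1$. By Lemma \ref{lem:chain} and continuity, as $\rho\to1$,
\begin{equation}\label{eq:limits}
v^\top\Sigma^{-1}v\to\kappa^{-1/2},\qquad v^\top\Sigma^{-1}c\to(-1)^m\kappa^{-1/4}\nu\theta^{m+1/2}.
\end{equation}
The convergence is uniform over the finitely many schedules.

\textbf{Bounding the reward covariance.} At $\rho=1$, the vector $(z_t[a_t])_{t\le s+1}$ is a linear image of $(u^1,\dots,u^{m+1})$. Since $\|B\|_{\mathrm{op}}\le1$, its squared length is at most
\begin{equation*}
(\kappa-1)\sum_{i=0}^{m+1}\big(\alpha_i|u^i|+\beta_i|u^{i+1}|\big)^2\le(\kappa-1)\sum_{i=1}^{m+1}|u^i|^2 .
\end{equation*}
Its covariance $W$ thus satisfies $W\preceq(\kappa-1)I$. For $\rho<1$,
\begin{equation*}
\Cov(X_1,\dots,X_{s+1})=I+\rho\,W\circ[\rho^{|t-t'|}]_{t,t'}+(1-\rho)\nu^2I,
\end{equation*}
where $\circ$ is the entrywise product. The Schur product theorem, applied to $(\kappa-1)I-W$, gives $W\circ[\rho^{|t-t'|}]\preceq(\kappa-1)I$. Since $\nu^2\le\kappa-1$, all these schedules are $\kappa$-conditioned.

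\textbf{Bounding the correlation with $\hat X$.} From here on, expectations include the random schedule. Define
\begin{equation*}
g\triangleq\sum_{t=1}^sv[t]\eta_t=\sum_{l_1,\dots,l_{m+1}}v_1[l_1]\,O_1[l_1,l_2]\cdots O_m[l_m,l_{m+1}]\,\bar\eta_{m+1}[l_{m+1}].
\end{equation*}
Number the arrays $\sqrt n\,v_1,\sqrt n\,O_1,\dots,\sqrt n\,O_m,\bar\eta_{m+1}$ from $0$ to $m+1$. They are independent, and the entries of each are orthonormal random variables.

Let $U$ and $U'$ collect the actions and measurement noises before and after the cut, respectively. They are independent of each other and of the state trajectory. The odd arrays are functions of $U$, and the even arrays are functions of $U'$. Each index $l_j$ appears in exactly one odd array and one even array. The products of the odd factors therefore form an orthonormal family indexed by $(l_1,\dots,l_{m+1})$, and so do the products of the even factors. Thus $g$ has the form in Lemma \ref{lem:rank} with $D=n^{m+1}$.

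Condition on the state trajectory. By \eqref{eq:rec}, $\hat X$ is the inner product of the vector $q_t$ at the cut, which is a function of $U$, with a vector that is a function of $U'$. Applying Lemma \ref{lem:rank} conditionally and averaging gives
\begin{equation}\label{eq:corr}
|\E[g\hat X]|\le\sqrt{N/n^{m+1}}\,\|\hat X\| .
\end{equation}

\textbf{Bounding the gap.} Let $\Delta$ be the largest gap over these schedules. If $\Delta>\nu$, then \eqref{eq:hard} holds. Otherwise $\|\hat X\|\le2\nu$, because $\|K\|\le\nu$.

Gaussian conditioning gives $\E[g\mid\ba,\Xi]=v^\top\Sigma^{-1}\Xi$. Given $\ba$, this variable has variance $v^\top\Sigma^{-1}v$ and covariance $v^\top\Sigma^{-1}c$ with $K$. Since $K-\hat X$ is a function of $(\ba,\Xi)$, Cauchy--Schwarz and \eqref{eq:corr} yield
\begin{equation*}
\big|\E[v^\top\Sigma^{-1}c]\big|=|\E[gK]|\le2\nu\sqrt{N/n^{m+1}}+\Delta\max_{\ba}\sqrt{v^\top\Sigma^{-1}v}.
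\end{equation*}
By \eqref{eq:limits}, this implies \eqref{eq:hard} once $\rho$ is close enough to $1$. The choice of $\rho$ does not depend on the representation.
\end{proof}

\subsection{Proof for Theorem \ref{thm:rec}}\label{app:rec}

For the upper bound, fix a system satisfying both assumptions. Write $z_t[a]=\phi_{t,a}^\top u$ for $t\le s+1$, where $u$ is a standard Gaussian vector of dimension $D=k(s+1)$ and $|\phi_{t,a}|\le1$. For a given schedule, put $\phi_t=\phi_{t,a_t}$ and
\begin{equation*}
A_S=\sum_{t\in S}\phi_t\phi_t^\top,\qquad A=A_{[s]},\qquad V=I+A,\qquad y=\sum_{t=1}^s\phi_tX_t .
\end{equation*}
Then $K=\phi_{s+1}^\top V^{-1}y$ and $\Cov(y)=A+A^2\preceq V^2$.

We use the following bound \cite[Theorem 4.1.1]{tropp}. For symmetric $j\times j$ matrices $M_t$ and independent uniform signs $\sigma_t$,
\begin{equation}\label{eq:khin}
\E\Big\|\sum_t\sigma_tM_t\Big\|_{\mathrm{op}}\le\Big(2\log(2j)\,\Big\|\sum_tM_t^2\Big\|_{\mathrm{op}}\Big)^{1/2}.
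\end{equation}

\begin{lemma}\label{lem:summary}
Let $n,L\ge1$ be integers with $2^Ln\ge s$, and let $\mu=8L^2\log(4n)$. There is a deterministic procedure, depending on the system, that reads $a_1,\dots,a_s$ in order and retains at most $(L+1)n$ pairs $(t,a_t)$ between rounds. It ends with a set $S$ of at most $n$ rounds such that $M=I+A_S$ satisfies $M\preceq V\preceq2^L\mu M$.
\end{lemma}

\begin{proof}
We first show how to halve a set $T$ of at most $2n$ rounds. Let $\psi_t=(A_T+\mu I)^{-1/2}\phi_t$ for $t\in T$. These vectors span at most $2n$ dimensions, and $\sum_t(\psi_t\psi_t^\top)^2\preceq\mu^{-1}\sum_t\psi_t\psi_t^\top\preceq\mu^{-1}I$. By \eqref{eq:khin}, some choice of signs has $\|\sum_t\sigma_t\psi_t\psi_t^\top\|_{\mathrm{op}}\le\delta\triangleq1/(2L)$. Select one by a fixed rule, and let $T'$ be the smaller sign class. Then $|T'|\le n$ and $A_T-2A_{T'}\preceq\delta(A_T+\mu I)$, that is,
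\begin{equation}\label{eq:half}
(1-\delta)A_T\preceq2A_{T'}+\delta\mu I .
\end{equation}

Split $[s]$ into $2^L$ consecutive, possibly empty, intervals of length at most $n$. Make them the leaves of a complete binary tree. The summary of a leaf is its interval. The summary of an internal node is obtained by halving the union of its children's summaries as soon as both are available, after which they are discarded. Between rounds, the procedure holds the current leaf and at most one summary for each height below $L$, or else the root summary alone.

Suppose that a node of height $l$ covers the rounds $T$ and has summary $S$. Induction using \eqref{eq:half} gives
\begin{equation*}
(1-\delta)^lA_T\preceq2^lA_S+l\,2^{l-1}\delta\mu I .
\end{equation*}
At the root, $(1-\delta)^L\ge1/2$, so $A\preceq2^{L+1}A_S+2^{L-1}\mu I$. Since $\mu\ge2$, this gives $V\preceq2^L\mu M$. The inequality $M\preceq V$ holds because $S\subseteq[s]$.
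\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
\textbf{Lower bound.} Apply Lemma \ref{lem:hard} with
\begin{equation*}
n=2,\qquad r=\lceil s^{2/3}\rceil,\qquad\kappa=r+1,\qquad m=\lfloor(1-\varepsilon)s^{1/3}/8\rfloor,\qquad\delta=(1-\varepsilon)/4 .
\end{equation*}
Its conditions hold for large $s$. Since $\nu=1$, the system satisfies Assumption \ref{as:var}. From $\theta\ge1-2s^{-1/3}$ we get
\begin{equation*}
\theta^{m+1/2}\ge1-2(m+1)s^{-1/3}\ge1-(1-\varepsilon)/4-o(1).
\end{equation*}
If $N\le2^{m/2}$, then $\kappa^{1/4}\sqrt{N/2^{m+1}}=o(1)$, so \eqref{eq:hard} exceeds $\varepsilon$ for large $s$. Thus $\Nrec>2^{m/2}\ge2^{(1-\varepsilon)s^{1/3}/20}$ for large $s$.

\textbf{The predictor.} Apply Lemma \ref{lem:summary} with $n=\lceil s^{1/3}\rceil$ and the least admissible $L$. Now set
\begin{equation*}
\kappa=2^L\mu=\mathcal O(s^{2/3}\log^3s),\qquad m=\big\lceil\tfrac12\sqrt\kappa\log(2\sqrt{n+1}/\varepsilon)\big\rceil=\mathcal O(s^{1/3}\log^{5/2}s).
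\end{equation*}
Write $R_1(\lambda)=1-\lambda P(\lambda)$, and predict $\hat X=x^\top y$ with $x=M^{-1}P(VM^{-1})\phi_{s+1}$. Since $\Cov(y)\preceq V^2$,
\begin{equation*}
\|\hat X-K\|\le|\phi_{s+1}-Vx|=\big|M^{1/2}R_1(M^{-1/2}VM^{-1/2})M^{-1/2}\phi_{s+1}\big|\le2\sqrt{n+1}\,e^{-2m/\sqrt\kappa}\le\varepsilon .
\end{equation*}
Here we used $I\preceq M\preceq(n+1)I$ and Lemmas \ref{lem:poly} and \ref{lem:summary}.

\textbf{Bounding the order.} In each round, the procedure of Lemma \ref{lem:summary} has at most $(sk+1)^{(L+1)n}$ possible memory contents. Let $\pi_t$ be the coordinate vector of its content before round $t$. Then $\pi_{t+1}$ is obtained from $\pi_t$ by a matrix depending only on $t$ and $a_t$.

Let $w_t\in\R^{1+D+D^2}$ list the constant $1$ and the partial sums of $y$ and $A$ over the rounds before $t$. Then $w_{t+1}$ is obtained from $w_t$ by a matrix depending only on $t$, $a_t$, and $X_t$. Hence $q_t=\pi_t\otimes w_t^{\otimes m}$ obeys \eqref{eq:rec}.

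For fixed $\pi_{s+1}$ and $a_{s+1}$, the predictor is a polynomial of degree at most $m$ in $(A,y)$. It is therefore a linear function of $q_{s+1}$ with coefficients depending on $a_{s+1}$. The order is at most $(sk+1)^{(L+1)n}(1+D+D^2)^m$. For $k\ge s$, this is at most $k^{Cs^{1/3}\log^{5/2}s}$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:exact}}\label{app:exact}

\begin{proof}
For (b), apply Lemma \ref{lem:hard} with $r=1$ and $n=\lfloor k/(3m+6)\rfloor$, and let $\delta\to0$. The limit statement follows from (a) and (b) with $m=\lfloor p\rfloor$. It remains to prove (a).

\textbf{Bounding the gap.} On a $\kappa$-conditioned schedule, $\bar\Sigma=\Cov(X_1,\dots,X_{s+1})$ has spectrum in $[1,\kappa]$, so $(\bar\Sigma-I)(\kappa I-\bar\Sigma)\succeq0$. The leading $s\times s$ block of this inequality reads
\begin{equation*}
cc^\top\preceq(\Sigma-I)(\kappa I-\Sigma).
\end{equation*}
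Use the predictor associated with $R_2$. By \eqref{eq:polygap} and Lemma \ref{lem:poly},
\begin{equation*}
\|\hat X-K\|^2=\big\|R_2(\Sigma)\Sigma^{-1/2}cc^\top\Sigma^{-1/2}R_2(\Sigma)\big\|_{\mathrm{op}}\le\max_{\lambda\in[1,\kappa]}\frac{(\lambda-1)(\kappa-\lambda)R_2(\lambda)^2}{\lambda}\le\varepsilon_m^2 .
\end{equation*}

\textbf{Bounding the order.} For $m=0$ the predictor is zero. Otherwise it suffices to realize each sum \eqref{eq:walk} with order $(k+1)^j$, since $\sum_{j=1}^m(k+1)^j\le2(k+1)^m$. We use the identity $\E[X_tX_{t'}]=\be_{a_t}^\top\Gamma^{t-t'}Z\be_{a_{t'}}$ for $t>t'$.

Consider the path on the vertices $0,1,\dots,j$. For $S\subseteq[j]$, let $\partial S$ be the set of edges $e$ with exactly one endpoint in $S$, and call that endpoint $i(e)$. Define $q_t^\emptyset=1$ and, for nonempty $S$,
\begin{equation*}
q_t^S=\sum_{(t_i)\in[t-1]^S}X_{t_j}\prod_{\{i-1,i\}\subseteq S}\Sigma[t_{i-1},t_i]\ \bigotimes_{e\in\partial S}\Gamma^{t-t_{i(e)}}Z\be_{a_{t_{i(e)}}},
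\end{equation*}
where the factor $X_{t_j}$ is omitted if $j\notin S$. In particular, $q_1^S=0$ for nonempty $S$. The sum \eqref{eq:walk} equals $\be_{a_{s+1}}^\top q_{s+1}^{[j]}$. The map $S\mapsto\partial S$ is a bijection onto the subsets of the $j$ edges, so the total dimension is $\sum_Sk^{|\partial S|}=(k+1)^j$.

To obtain the update, group the terms of $q_{t+1}^S$ by $S'=\{i\in S:t_i<t\}$, and let $S''=S\setminus S'$. Each group is obtained from $q_t^{S'}$ by the following linear operations.
\begin{itemize}
\item For an edge from $S'$ to a vertex outside $S$, apply $\Gamma$ to its tensor factor.
\item For an edge from $S'$ to $S''$, apply $\be_{a_t}^\top$ to its tensor factor.
\item For an edge from $S''$ to a vertex outside $S$, insert the tensor factor $\Gamma Z\be_{a_t}$.
\item For an edge inside $S''$, multiply by $Z[a_t,a_t]+1$.
\item If $j\in S''$, multiply by $X_t$.
\end{itemize}
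These operations depend only on $(a_t,X_t)$ and are affine in $X_t$. This proves (a).
\end{proof}

\begin{thebibliography}{99}
\bibitem{bogunovic} I. Bogunovic, J. Scarlett, and V. Cevher, ``Time-varying Gaussian process bandit optimization,'' in \emph{AISTATS}, 2016.
\bibitem{pb2} J. Parker-Holder, V. Nguyen, and S. J. Roberts, ``Provably efficient online hyperparameter optimization with population-based bandits,'' in \emph{NeurIPS}, 2020.
\bibitem{source} J. Gornet, Y. Kantaros, and B. Sinopoli, ``HyperController: A hyperparameter controller for fast and stable training of reinforcement learning neural networks,'' arXiv:2504.19382, 2025.
\bibitem{restless} J. Gornet and B. Sinopoli, ``Restless bandit problem with rewards generated by a linear Gaussian dynamical system,'' arXiv:2405.09584, 2024.
\bibitem{smith} S. C. Smith and P. Seiler, ``Estimation with lossy measurements: Jump estimators for jump systems,'' \emph{IEEE Trans. Automatic Control}, vol. 48, 2003.
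\bibitem{costa} E. F. Costa and B. de Saporta, ``Linear minimum mean square filters for Markov jump linear systems,'' arXiv:1601.00772, 2016.
\bibitem{trella} A. L. Trella, W. Dempsey, A. H. Gazi, Z. Xu, F. Doshi-Velez, and S. A. Murphy, ``Non-stationary latent auto-regressive bandits,'' arXiv:2402.03110, 2024.
\bibitem{slip} P. Rashidinejad, J. Jiao, and S. Russell, ``SLIP: Learning to predict in unknown dynamical systems with long-term memory,'' arXiv:2010.05899, 2020.
\bibitem{ranmilo} Y. Ran-Milo, A. Assos, and E. Hazan, ``A memory efficient unified algorithm for online learning of linear dynamical systems,'' arXiv:2607.02050, 2026.
\bibitem{siems} J. Siems, R. Grazzi, K. P\"oppel, K. Kalinin, H. Ballani, and B. Rahmani, ``Learning state-tracking from code using linear RNNs,'' arXiv:2602.14814, 2026.
\bibitem{shaj} V. Shaj, C. Barker, A. Scannell, A. Szecsenyi, E. J. Crowley, and A. Storkey, ``Kalman linear attention: Parallel Bayesian filtering for efficient language modelling and state tracking,'' arXiv:2602.10743, 2026.
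\bibitem{alvarez} R. Jenkinson Alvarez, ``Prediction is not a sufficient memory state,'' arXiv:2610.13881, 2026.
\bibitem{sherstov} A. A. Sherstov, ``The pattern matrix method,'' \emph{SIAM J. Comput.}, vol. 40, 2011; arXiv:0906.4291.
\bibitem{klivans} A. R. Klivans and A. A. Sherstov, ``Lower bounds for agnostic learning via approximate rank,'' \emph{Computational Complexity}, vol. 19, 2010.
\bibitem{nw} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol. 22, 1993.
\bibitem{nemirovsky} A. S. Nemirovsky, ``Information-based complexity of linear operator equations,'' \emph{J. Complexity}, vol. 8, 1992.
\bibitem{szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\bibitem{bentley} J. L. Bentley and J. B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{J. Algorithms}, vol. 1, 1980.
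\bibitem{cmp} M. B. Cohen, C. Musco, and J. Pachocki, ``Online row sampling,'' in \emph{APPROX/RANDOM}, 2016.
\bibitem{spielman} D. A. Spielman and J. Woo, ``A note on preconditioning by low-stretch spanning trees,'' arXiv:0903.2816, 2009.
\bibitem{ns} N. Nisan and M. Szegedy, ``On the degree of Boolean functions as real polynomials,'' \emph{Computational Complexity}, vol. 4, 1994.
\bibitem{tropp} J. A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Foundations and Trends in Machine Learning}, vol. 8, 2015.
\end{thebibliography}

\end{document}
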